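# Binary Tensor Decomposition at Every Signal-to-Noise Ratio: Polynomial-Time Estimation and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an order-$K$, dimension-$d$, rank-$R$ tensor from one noisy bit per entry, without incoherence, conditioning or initialization assumptions. For the parameter tensor, we give a polynomial-time estimator with mean squared error $Rd^{-K/2}/I_\alpha$ up to logarithms, where $I_\alpha$ is the least Fisher information at signal-to-noise ratio (SNR) $\alpha$. Under the noisy XOR conjecture, this is optimal among efficient estimators whenever it is nontrivial. The minimax rate is $Rd^{1-K}/I_\alpha$, so the phase diagram has five phases. In one of them, at high SNR, additional noise is needed for computation but not for statistical consistency. For the success probabilities, the exponential dependence on the SNR disappears. The minimax Hellinger risk is of order $Rd$ with no bound on the entries. For fixed rank and $\alpha=d^{o(1)}$, a polynomial-time estimator attains $d^{K/2+o(1)}$, which is conditionally optimal for tensors and nearly minimax for matrices.

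## 1 Introduction

### 1.1 Motivation

Multi-relational networks, click records and brain connectomes are naturally stored as binary tensors. Wang and Li (2020) modeled such data by
$$\mathcal Y\mid\Theta\sim\text{Bernoulli}\{f(\Theta)\},\qquad \operatorname{rank}(\Theta)\le R,\quad\|\Theta\|_{\max}\le\alpha. \tag{1}$$
They asked how accurately $\Theta$ can be estimated, how the answer depends on the SNR, and what can be computed.

For fixed $R$ and $\alpha$, they showed that the constrained maximum likelihood estimator attains the minimax error $d^{-(K-1)/2}$. Their upper bound carries a factor $R^{(K-1)/2}e^{\alpha}$ for the logistic link and $R^{(K-1)/2}e^{\alpha^2}$ for the probit link, against $\sqrt R$ in their lower bound. Their algorithmic guarantee assumes that the iterates converge to a point at least as likely as the truth.

These restrictions matter for sparse data. Under the logistic link, a single probability of size $1/d$ forces $\alpha$ to be about $\log d$. The factor $e^\alpha$ is then a power of the dimension. This article treats $\alpha$ as a free parameter and asks what polynomial-time methods can guarantee over the whole model.

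### 1.2 Related Work

*1-bit matrix completion.* Davenport et al. (2014) identified the dithering effect and showed that some exponential dependence on $\alpha$ is necessary in Frobenius loss. Their Hellinger bound has no such factor, but it has the slow rate $\alpha\sqrt{R/d}$ per entry. Fast rates for convex estimators, such as those of Klopp et al. (2015), depend exponentially on $\alpha$.

*Binary tensor estimation.* Ghadermarzy et al. (2018) obtained slow rates under a max-norm constraint. Han et al. (2022) analyzed gradient descent under a lower bound on the singular values of the signal. Zhou and Zhu (2026) found the minimax Frobenius risk when the mean itself has low rank. Spectral methods estimate smooth functions of latent variables in unweighted squared loss (Xu, 2018; Lee and Wang, 2023), which gives little control of small probabilities.

*Computational limits.* The threshold $d^{K/2}$ is familiar from Gaussian tensor problems and tensor completion (Hopkins et al., 2015; Barak and Moitra, 2016; Zhang and Xia, 2018). Our noise bound for odd $K$ uses the Cauchy–Schwarz argument of the first two papers.

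*Estimation with unbounded parameters.* Our statistical benchmark is a variant of the $\rho$-estimator of Baraud et al. (2017). For known rank, the results of Baraud and Chen (2020) and a standard VC bound give Theorem 1 with an extra logarithm. The covering bounds of Zhang and Kileel (2023) also contain a logarithm of the ambient dimension. We remove it by a dimension argument in the tradition of Rónyai et al. (2001) and Alon (2009).

### 1.3 Our Contributions

Table 1 summarizes the rates.

| Risk | All estimators | Polynomial-time estimators |
|---|---|---|
| Parameters (mean squared error) | $\min\{\alpha^2,\ Rd^{1-K}/I_\alpha\}$ | $\min\{\alpha^2,\ Rd^{-K/2}/I_\alpha\}$ |
| Probabilities (total squared Hellinger distance, $\alpha\ge1$) | $Rd$ | $d^{K/2}$, for fixed $R$ and $\alpha=d^{o(1)}$ |

*Table 1. The lower left entry is sharp up to constants, and the others up to $d^{o(1)}$.*

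First, we determine the polynomial-time error for $\Theta$ jointly in the dimension, the rank and the SNR (Theorems 3 and 5). This reveals a computationally hard phase at high SNR.

Second, we give a polynomial-time estimator of the probabilities with a fast Hellinger rate and only polynomial dependence on $\alpha$ (Theorem 4). To our knowledge, this is the first such guarantee over the whole model, even for matrices.

Lastly, we prove a Hellinger bound that has no logarithm of $d$, does not involve $\alpha$, and adapts to the unknown rank (Theorem 1).

The computational lower bounds are conditional and require $2\le R\le d$. For $K=3$, the sharp dependence on the rank is proved for $R\le\sqrt d$.

### 1.4 Notation and Organization

Tensors have order $K\ge2$ and $N=d^K$ entries, indexed by $\omega\in[d]^K$, with $d\ge2$. Rank means CP rank. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $K$.

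Section 2 describes the model. Sections 3 and 4 state the statistical and computational results. Section 5 contains the proofs, Section 6 concludes, and the Appendix collects the lemmas.

## 2 Model

### 2.1 Low-rank Bernoulli Model

The entries $y_\omega\in\{0,1\}$ are independent, with $\mathbb P(y_\omega=1)=f(\theta_\omega)$. The link $f$ is a log-concave distribution function. Its density is continuous, positive, even, and nonincreasing on $[0,\infty)$. We call the logistic, probit and Laplacian links the *standard links*.

We set the noise scale to one, so $\alpha$ is the SNR. For scale $\sigma$, replace $\alpha$ by $\alpha/\sigma$ and multiply parameter errors by $\sigma$.

Let $\mathcal D(R,\alpha)$ be the class in (1). The two losses are $\text{Loss}^2(\Theta,\Theta')=\|\Theta-\Theta'\|_F^2/N$ and
$$H^2(\Theta,\Theta')=\sum_\omega\Big\{\big(\sqrt{f(\theta_\omega)}-\sqrt{f(\theta'_\omega)}\big)^2+\big(\sqrt{1-f(\theta_\omega)}-\sqrt{1-f(\theta'_\omega)}\big)^2\Big\}.$$

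### 2.2 Fisher Information

Define
$$I(\theta)=\frac{f'(\theta)^2}{f(\theta)\{1-f(\theta)\}},\qquad I_\alpha=\min_{|\theta|\le\alpha}I(\theta),\qquad \mathcal R(m)=\min\Big\{\alpha^2,\frac{m}{NI_\alpha}\Big\}.$$
The curve $(\sqrt f,\sqrt{1-f})$ moves along a quarter circle at speed $\sqrt I/2$. Comparing arcs and chords gives, for tensors with entries in $[-\alpha,\alpha]$,
$$H^2(\Theta,\Theta')\ge\tfrac15I_\alpha\|\Theta-\Theta'\|_F^2,\qquad \alpha\sqrt{I_\alpha}\le\pi/2. \tag{2}$$

For the logistic and Laplacian links, $I_\alpha\asymp e^{-\alpha}$, and we put $h=1$. For the probit link, $I_\alpha\asymp(1+\alpha)e^{-\alpha^2/2}$, and we put $h=1+\alpha$. Let
$$q=f(-\alpha),\qquad \ell=\min(\alpha,1/h),\qquad J=[-\alpha,-\alpha+\ell].$$
Direct calculation, using Mills' ratio for the probit link, shows that for the standard links
$$f\asymp q,\qquad f'\asymp qh,\qquad I\asymp I_\alpha\asymp qh^2\qquad\text{uniformly on }J. \tag{3}$$

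### 2.3 Estimation by Pairwise Comparison

Let $p_\theta$ be the Bernoulli$\{f(\theta)\}$ mass function, and put
$$T(\Theta,\Theta')=\sum_\omega\frac{p_{\theta'_\omega}(y_\omega)-p_{\theta_\omega}(y_\omega)}{p_{\theta'_\omega}(y_\omega)+p_{\theta_\omega}(y_\omega)}.$$
Let $v_j=jKd\log(eK)$. Set $\operatorname{pen}(\Theta)=Av_j$, where $j=\max\{\operatorname{rank}\Theta,1\}$ and $A$ is a large absolute constant. The estimator $\hat\Theta_\rho$ is any tensor that minimizes
$$\Upsilon(\Theta)=\operatorname{pen}(\Theta)+\sup_{\Theta'}\{T(\Theta,\Theta')-\operatorname{pen}(\Theta')\}$$
to within 1. It uses neither $R$ nor $\alpha$. We do not claim that it is efficiently computable.

## 3 Statistical Properties

### 3.1 Performance Upper Bound

**Theorem 1 (Statistical convergence).** *There is an absolute constant $C_0$ such that, for every $R\ge1$ and every $\Theta$ of rank at most $R$,*
$$\mathbb E H^2(\hat\Theta_\rho,\Theta)\le C_0\,RKd\log(eK).$$
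*If $\Theta\in\mathcal D(R,\alpha)$, truncating the entries of $\hat\Theta_\rho$ to $[-\alpha,\alpha]$ gives $\mathbb E\,\mathrm{Loss}^2\le C\,\mathcal R(Rd)$.*

Thus $R^{(K-1)/2}$ in the bound of Wang and Li becomes $\sqrt R$. The factors $e^\alpha$ and $e^{\alpha^2}$ become $e^{\alpha/2}$ and $e^{\alpha^2/4}/\sqrt{1+\alpha}$.

### 3.2 Information-theoretical Lower Bound

**Theorem 2 (Minimax lower bound).** *For a standard link and $R\le d$, every estimator satisfies*
$$\sup_{\mathcal D(R,\alpha)}\mathbb E\,\mathrm{Loss}^2\ge c\max\Big[\min\Big\{\ell^2,\frac{Rd}{NI_\alpha}\Big\},\ \frac{\mathcal R(Rd)}{\log^4d}\Big].$$
*If $\alpha\ge1$, it also satisfies $\sup_{\mathcal D(R,\alpha)}\mathbb EH^2\ge cRd$.*

## 4 Algorithm and Convergence Properties

### 4.1 Recentered Convex Optimization

Group the modes so that tensors have shape $a\times n\times n$, where $n=d^{\lfloor K/2\rfloor}$. Here $a=1$ for even $K$ and $a=d$ for odd $K$. The *side rank* of a tensor is the larger of the ranks of its second and third unfoldings. It is at most the CP rank.

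We identify a tensor $X$ with its $a\times n^2$ unfolding. For an $n^2\times n^2$ matrix $M$, define $M^\#_{(j,j'),(l,l')}=M_{(j,l),(j',l')}$. Let $\|\cdot\|_{(r)}$ be the norm with unit ball
$$\mathcal K_r=\Big\{X:\ \begin{pmatrix}U&X\\X^\top&M\end{pmatrix}\succeq0\ \text{ for some }U,M\text{ with }\operatorname{tr}U\le1,\ \operatorname{tr}M\le4r^2,\ \|M^\#\|_*\le2r\Big\}.$$
Write $\|\cdot\|_{(r)}^*$ for its dual. With $C_1$ large, set
$$\lambda(r,B)^2=C_1\log^3N\,\{r\sqrt N+r^2(a+B^2)\}.$$

**Algorithm 1.**

*Input:* a $\gamma$-strongly convex function $L$ on the cube $[-\beta,\beta]^N$, a rank $r$, and a level $\lambda$.

1. Set $X_0=0$ and $t_*=\lceil\log_2\log_2N\rceil$.
2. For $t=0,\dots,t_*$:
   - Let $Z_t$ minimize $L(Z)+\lambda\|Z-X_t\|_{(r)}$ over the cube, to within $\lambda^2/\gamma$.
   - Obtain $X_{t+1}$ by projecting modes two and three of $Z_t$ onto the top $r$ left singular vectors of the corresponding unfoldings of $Z_t$.

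*Output:* $Z_{t_*}$.

**Proposition 1 (Global convergence).** *Suppose that $L$ is differentiable, $\lambda\ge1$ and $\beta\gamma\le2$. Let $X$ be a point of the cube with side rank at most $r$ and $\|\nabla L(X)\|_{(r)}^*\le\lambda$. Then $\|Z_{t_*}-X\|_F\le26\lambda/\gamma$.*

No upper bound on the curvature of $L$ enters this estimate. This matters because the curvature of our losses varies by powers of $d$.

The norm $\|\cdot\|_{(r)}$ is computed by a semidefinite program, and $\|X\|_F/(2r)\le\|X\|_{(r)}\le\sqrt N\|X\|_F$. For the standard links, the radii, gradients and inverse tolerances used below are polynomially bounded. The ellipsoid method therefore runs each step in polynomial time.

### 4.2 Estimating the Parameters

We replace the log-likelihood by the integrated Pearson residual,
$$L(Z)=\sum_\omega\int_0^{z_\omega}\frac{f(t)-y_\omega}{\sqrt{f(t)\{1-f(t)\}}}\,dt. \tag{4}$$
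Its gradient at the truth has unit variance, and its curvature is at least $\sqrt{I_\alpha}/2$. For the logistic link, (4) is the exponential loss of boosting (Friedman et al., 2000).

Put $\lambda=\lambda(R,q^{-1/2})$. If $\lambda^2\ge N$, let $\hat\Theta=0$. Otherwise, let $\hat\Theta$ be the output of Algorithm 1 with $r=R$, $\beta=\alpha$ and $\gamma=\sqrt{I_\alpha}/2$.

**Theorem 3 (Efficient parameter estimation).** *For every $\Theta\in\mathcal D(R,\alpha)$, we have $\mathbb E\,\mathrm{Loss}^2(\hat\Theta,\Theta)\le C\lambda^2/(NI_\alpha)$. For a standard link and $R\le d^{K/2}/a$,*
$$\mathbb E\,\mathrm{Loss}^2(\hat\Theta,\Theta)\le C\log^5d\cdot\mathcal R(Rd^{K/2}).$$

### 4.3 Estimating the Probabilities

Hellinger loss weights each entry according to its unknown probability. We avoid estimating these weights by solving one cost-sensitive least squares problem for each order of magnitude. Related devices are the series of weighted classifications of Lee and Wang (2021) and noise-contrastive estimation (Gutmann and Hyvärinen, 2012).

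For integers $|s|\le\bar s=\lfloor\frac12\log N\rfloor$, let
$$L_s(Z)=\frac12\sum_\omega\big\{e^{s/2}(1-y_\omega)z_\omega^2+e^{-s/2}y_\omega(1-z_\omega)^2\big\}.$$
Put $k=\lceil C(1+\alpha)^2\log N\rceil$ and $r=(k+1)^R$. If $r^2\ge\sqrt N$, let $\tilde\Theta=0$. Otherwise, run Algorithm 1 on each $L_s$ with $\beta=2$, $\gamma=e^{-|s|/2}$ and $\lambda=2\lambda(r,N^{1/4})$. Call the outputs $\hat X_s$.

To combine them, define
$$x_s(u)=\frac1{1+e^{s-u}},\qquad \varrho^2(x,x')=\sum_{|s|\le\bar s}e^{-|s|}(x_s-x'_s)^2.$$
For each $\omega$, choose $\hat u_\omega\in N^{-1}\mathbb Z\cap[-N,N]$ so that $x(\hat u_\omega)$ is closest to $(\hat X_{s,\omega})_s$ in $\varrho$. Define $\tilde\Theta$ by $\operatorname{logit}f(\tilde\theta_\omega)=\hat u_\omega$.

**Theorem 4 (Efficient probability estimation).** *For the logistic or probit link and every $\Theta\in\mathcal D(R,\alpha)$,*
$$\mathbb EH^2(\tilde\Theta,\Theta)\le\{C(1+\alpha)^2\log d\}^{2R}\,d^{K/2}\log^4d.$$

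For fixed $R$ and $\alpha=d^{o(1)}$, the bound is $d^{K/2+o(1)}$. The probabilities may range from $1/2$ to far below $1/N$ within one tensor. For matrices, the bound matches Theorem 2 up to $d^{o(1)}$.

### 4.4 Computational Lower Bound

Let $S$ be the outer product of $K$ independent uniform sign vectors. In the *noisy $K$-XOR problem*, one observes entries $O_\omega$ that are independent given $S$. Each is $0$ with probability $1-\mu$, and $\pm S_\omega$ with probability $\mu(1\pm\eta)/2$. The task is to distinguish this law from the null law, in which $\eta=0$.

**Conjecture 1 (Noisy XOR).** *Fix $K\ge3$ and $\epsilon>0$. If $\eta\le1/2$ and $\mu\eta^2\le d^{-K/2-\epsilon}$, then for every sequence of polynomial-size randomized circuits, the sum of the two error probabilities is bounded away from zero.*

For constant $\eta$, this is the usual hardness assumption for sparse noisy parities (see Feldman et al., 2015). For $\mu=1$, it is the binary form of the tensor PCA conjecture (see Kunisky et al., 2019). The norm of the low-degree likelihood ratio depends on $(\mu,\eta)$ only through $\mu\eta^2$, so the same evidence supports the intermediate cases.

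**Theorem 5 (Computational lower bound).** *Assume Conjecture 1. Fix $K\ge3$, $\epsilon>0$ and a standard link. Let $\alpha>0$ and $2\le R\le d$ depend on $d$. Every polynomial-time estimator satisfies, for all large $d$,*
$$\sup_{\mathcal D(R,\alpha)}\mathbb E\,\mathrm{Loss}^2\ge d^{-\epsilon}\,\mathcal R(Rd^{K/2}).$$
*If $\alpha\ge1$, it also satisfies $\sup_{\mathcal D(R,\alpha)}\mathbb EH^2\ge Rd^{K/2-\epsilon}$.*

### 4.5 Phase Diagram

Fix $K\ge3$ and $R\ge2$, and ask whether $\text{Loss}/\alpha$ can decay as a power of $d$ uniformly over the model. Theorems 1, 2, 3 and 5 give Table 2.

| Phase | Logistic or Laplacian link | Probit link |
|---|---|---|
| Impossible | $\alpha<d^{-(K-1)/2}$ | same |
| Possible but hard | $d^{-(K-1)/2}<\alpha<d^{-K/4}$ | same |
| Polynomial time | $d^{-K/4}<\alpha<\frac K2\log d$ | $d^{-K/4}<\alpha<\sqrt{K\log d}$ |
| Possible but hard | $\frac K2\log d<\alpha<(K-1)\log d$ | $\sqrt{K\log d}<\alpha<\sqrt{2(K-1)\log d}$ |
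| Impossible | $\alpha>(K-1)\log d$ | $\alpha>\sqrt{2(K-1)\log d}$ |

*Table 2. Power-law boundaries hold up to a factor $d^{o(1)}$, and logarithmic boundaries up to a factor $1+o(1)$.*

For example, take $K=3$, the logistic link and $\alpha=\frac74\log d$. Error $O(d^{-1/8})$ is attainable, but under Conjecture 1 no efficient estimator attains any polynomial rate. If the noise scale is doubled before quantization, Algorithm 1 attains $d^{-5/16}$ up to logarithms.

## 5 Proofs

### 5.1 Proof of Theorem 1

All constants in this proof are absolute. Fix the true $\Theta$. For a competitor $\Theta'$, write $P=f(\theta_\omega)$, $Q=f(\theta'_\omega)$ and $\xi_\omega=y_\omega-P$. Define
$$\phi_\omega=\frac{Q-P}{Q+P}+\frac{Q-P}{2-Q-P},\qquad D=\sum_\omega\sum_{y\in\{0,1\}}\frac{\{p_{\theta'_\omega}(y)-p_{\theta_\omega}(y)\}^2}{p_{\theta'_\omega}(y)+p_{\theta_\omega}(y)}.$$
Direct calculation gives
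$$T(\Theta,\Theta')=-\frac D2+\sum_\omega\xi_\omega\phi_\omega,\qquad\sum_\omega\mathbb E\xi_\omega^2\phi_\omega^2\le D,\qquad H^2\le D,\qquad|\xi_\omega\phi_\omega|\le2. \tag{5}$$

Consider competitors with rank at most $j$ and $D\le\tau^2$. With suprema over this class and independent random signs $\varepsilon_\omega$, put
$$Z_j(\tau)=\sup\Big|\sum\xi_\omega\phi_\omega\Big|,\qquad E=\mathbb E\sup\Big|\sum\varepsilon_\omega\xi_\omega\phi_\omega\Big|,\qquad\hat\tau^2=\sup\sum\xi_\omega^2\phi_\omega^2.$$
The entries of $\Theta'-\Theta$ are polynomials of degree $K$ in $jKd$ variables. By Lemma 1, Lemma 3 applies conditionally on the data, with weights $\xi_\omega^2$. Dudley's entropy integral yields $E\le C\sqrt{v_j}\,\mathbb E\hat\tau$. Symmetrization and contraction yield $\mathbb E\hat\tau^2\le\tau^2+CE$. Solving these inequalities gives
$$\mathbb EZ_j(\tau)\le2E\le C(\tau\sqrt{v_j}+v_j).$$

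By (5) and Talagrand's inequality for independent bounded summands (Klein and Rio, 2005), $Z_j(\tau)\le2\mathbb EZ_j(\tau)+C(\tau\sqrt t+t)$ with probability at least $1-e^{-t}$. Fix $u\ge0$. Apply this bound with $\tau_i^2=2^i(v_j+u)$ and $t=u+i+j$, for all $i\ge0$ and $j\ge1$. With probability at least $1-Ce^{-u}$,
$$Z_j(\tau_i)\le\tau_i^2/8+C(v_j+u)\qquad\text{for all }i,j.$$
For a given $\Theta'$, the least $i$ with $D\le\tau_i^2$ has $\tau_i^2\le2D+v_j+u$. Hence, for large $A$, the variable
$$\zeta=\sup_{\Theta'}\{T(\Theta,\Theta')+D/4-\operatorname{pen}(\Theta')\}$$
is at most $Cu$ on this event. In particular, $\mathbb E\zeta_+\le C$.

Now $\Upsilon(\Theta)\le\operatorname{pen}(\Theta)+\zeta$. Since $T$ is antisymmetric,
$$\Upsilon(\hat\Theta_\rho)\ge\operatorname{pen}(\hat\Theta_\rho)-T(\Theta,\hat\Theta_\rho)-\operatorname{pen}(\Theta)\ge\tfrac14H^2(\hat\Theta_\rho,\Theta)-\zeta-\operatorname{pen}(\Theta).$$
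Therefore $H^2\le8\operatorname{pen}(\Theta)+8\zeta+4$, which proves the first claim. Truncation does not increase $H$, so (2) gives the second. ∎

### 5.2 Proof of Theorem 2

Partition $[d]$ into nearly equal groups $G_1,\dots,G_R$. The $Rd$ blocks $\{i\}\times G_j\times[d]^{K-2}$ have sizes between $N/(2Rd)$ and $2N/(Rd)$. A tensor that is constant on each block has rank at most $R$.

Let each block take one of two values $\theta_0,\theta_1$, whose one-entry squared Hellinger distance is at most $Rd/(8N)$. Changing one block then changes the law by at most $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives
$$\sup\mathbb E\,\text{Loss}^2\ge c(\theta_1-\theta_0)^2,\qquad\sup\mathbb EH^2\ge cNH^2(\theta_0,\theta_1).$$

By (3), we may take $\theta_0=-\alpha$ and $(\theta_1-\theta_0)^2=c\min\{\ell^2,Rd/(NI_\alpha)\}$. This proves the first bound. It implies the second when $\alpha\le C\log N$, because then
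$$\ell^2\ge c\alpha^2/\log^4d. \tag{6}$$
When $\alpha>C\log N$, the values $-\alpha$ and $-\alpha/2$ are admissible and give risk at least $c\alpha^2$. For the Hellinger bound, take $\theta_0=0$ and $\theta_1=c\sqrt{Rd/N}$. ∎

### 5.3 Proof of Proposition 1

Let $b=\lambda/\gamma$ and $e_t=\max\{\|X_t-X\|_F,b\}$. Strong convexity and the choice of $Z_t$ give
$$\frac\gamma2\|Z_t-X\|_F^2\le\lambda\|Z_t-X\|_{(r)}+\lambda\|X-X_t\|_{(r)}-\lambda\|Z_t-X_t\|_{(r)}+\lambda b.$$
By the triangle inequality, the right side is at most $2\lambda\|X-X_t\|_{(r)}+\lambda b$. The tensor $X-X_t$ has side rank at most $2r$, so Lemma 4 yields $\|Z_t-X\|_F^2\le6be_t$.

By the Eckart–Young theorem, each of the two projections moves $Z_t$ by at most $\|Z_t-X\|_F$. Thus $\|X_{t+1}-X\|_F\le3\|Z_t-X\|_F$, and
$$\frac{e_{t+1}}{54b}\le\Big(\frac{e_t}{54b}\Big)^{1/2}.$$
The assumptions give $e_0/(54b)\le N$. Hence $e_{t_*}\le108b$ and $\|Z_{t_*}-X\|_F^2\le648b^2$. ∎

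### 5.4 Proof of Theorem 3

If $\lambda^2\ge N$, the first claim follows from (2). Suppose that $\lambda^2<N$, so that $1/q\le N$.

The second derivative of a summand in (4) is $\sqrt I/\{2(1-f)\}$ when $y_\omega=0$, and $\sqrt I/(2f)$ when $y_\omega=1$. Thus $L$ is $\gamma$-strongly convex, and $\alpha\gamma\le1$ by (2).

The entries of $\nabla L(\Theta)$ are independent and centered, have variance one, and are bounded by $q^{-1/2}$. By Lemma 5 and Proposition 1, $\|\hat\Theta-\Theta\|_F^2\le C\lambda^2/I_\alpha$ with probability at least $1-N^{-2}$. On the complement, $\text{Loss}^2\le4\alpha^2\le\pi^2/I_\alpha$. This proves the first claim.

The second claim is trivial if $\mathcal R(R\sqrt N)=\alpha^2$. Otherwise $R\le\alpha^2I_\alpha\sqrt N$, which forces $\alpha h\le C\log N$. By (3),
$$R/q\le C\alpha^2h^2\sqrt N\le C\sqrt N\log^2N.$$
Since also $Ra\le\sqrt N$, we obtain $\lambda^2\le CR\sqrt N\log^5N$. ∎

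### 5.5 Proof of Theorem 4

We show that $\mathbb EH^2\le Cr^2\sqrt N\log^4N$. Since $H^2\le2N$, we may assume $r^2<\sqrt N$, and in particular $\alpha\le N$.

Let $u_\omega=\operatorname{logit}f(\theta_\omega)$, and let $X_s$ have entries $x_s(u_\omega)$. Write $P=f(\theta_\omega)$ and $z=x_s(u_\omega)$. Then $e^s(1-P)z=P(1-z)$. The corresponding entry of $\nabla L_s(X_s)$ is
$$e^{s/2}(1-y_\omega)z-e^{-s/2}y_\omega(1-z).$$
It is therefore centered, and it is bounded by $N^{1/4}$. Its variance is
$$e^s(1-P)z^2+e^{-s}P(1-z)^2=z(1-z)\le1,$$
whatever the value of $P$. By Lemma 5, with probability at least $1-N^{-1}$,
$$\|\nabla L_s(X_s)\|_{(r)}^*\le\lambda/2\qquad\text{for all }s.$$

Lemma 6 provides a tensor $X_s'$ of rank at most $r$ with $\|X_s'-X_s\|_{\max}\le N^{-4}$. The gradients at $X_s$ and $X_s'$ differ by at most $N^{-3}$ in each entry. They therefore differ by at most $2rN^{-5/2}\le\lambda/2$ in the dual norm. Since $L_s$ is $e^{-|s|/2}$-strongly convex, Proposition 1 applies to $X_s'$ and gives
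$$e^{-|s|}\|\hat X_s-X_s\|_F^2\le C\lambda^2.$$

Every vector $x(u)$ is within $\varrho$-distance $C/N$ of $x(u')$ for some grid point $u'$. Summing over $s$ and using the definition of $\hat u_\omega$, we get
$$\sum_\omega\varrho^2\{x(\hat u_\omega),x(u_\omega)\}\le C\lambda^2\log N.$$
Lemma 7 now gives
$$H^2(\tilde\Theta,\Theta)\le C(\lambda^2\log N+Ne^{-\bar s})\le Cr^2\sqrt N\log^4N.$$
The exceptional event adds at most 2 to the expectation. ∎

### 5.6 Proof of Theorem 5

We prove the first claim with $2\epsilon$ in place of $\epsilon$. If $\alpha>C\log N$, Section 5.2 already gives risk at least $c\alpha^2$. Otherwise, put
$$\delta^2=d^{-\epsilon}\min\{\ell^2/R,\ 1/(I_\alpha\sqrt N)\}.$$
By (6), it suffices to bound the risk below by $cR\delta^2/\log d$. Theorem 2 does so when $NI_\alpha\delta^2\le d\log d$. Suppose, then, that for infinitely many $d$ an efficient estimator $\hat\Theta$ has
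$$\sup\mathbb E\,\text{Loss}^2\le R\delta^2/\log d,\qquad\text{while}\qquad NI_\alpha\delta^2>d\log d. \tag{7}$$

*The reduction.* Set $\mu=2f(-\alpha+\ell)\le1$ and $\eta=Ch\delta$. By (3), we can choose $C$ so that
$$f(b+\delta)-f(b-\delta)\le\eta f(b-\delta)\qquad\text{whenever }b\pm\delta\in J.$$
Moreover, $\mu\eta^2\asymp I_\alpha\delta^2\le d^{-K/2-\epsilon}$ and $\eta\sqrt R\to0$. Thus Conjecture 1 applies to $(\mu,\eta)$.

Let $O$ be an instance, with hidden tensor $S_1$ in the planted case. Draw independent rank-one sign tensors $S_2,\dots,S_{R-1}$ with the same law as $S$, and put
$$b_\omega=-\alpha+\ell/2+\delta\sum_{j\ge2}S_{j,\omega}.$$
If some $b_\omega\pm\delta$ lies outside $J$, answer "null". Otherwise, let $\bar P_\omega$ and $\Delta_\omega$ be the average and the difference of $f(b_\omega+\delta)$ and $f(b_\omega-\delta)$.

Hold out each index independently with probability $1/2$. Draw $y_\omega$ with success probability
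$$\bar P_\omega\ \text{ if }\omega\text{ is held out},\qquad\frac{\bar P_\omega|O_\omega|+\Delta_\omega O_\omega/\eta}{\mu}\ \text{ otherwise}.$$
The latter lies in $[0,1]$, since $\Delta_\omega\le\eta\bar P_\omega$ and $2\bar P_\omega\le\mu$. Sampling to polynomial precision changes the law negligibly.

In the planted case, the overall success probability is $\bar P_\omega+\Delta_\omega S_{1,\omega}/2$. Hence $\mathcal Y$ follows the Bernoulli model with parameter $\Theta=b+\delta S_1$, which has rank at most $R$.

Compute $\hat S=(\hat\Theta-b)/\delta$. Let $V$ equal $O$ on the held-out indices and zero elsewhere. Answer "planted" if
$$\|\hat S\|_F^2\le4RN\qquad\text{and}\qquad\langle V,\hat S\rangle\ge N\mu\eta/4.$$

*The estimator recovers the hidden direction.* Let $\mathcal G$ be the event that $\|\sum_jS_j\|_{\max}\le\sqrt R\log N$ and that $|\langle S_i,S_j\rangle|\le(\sqrt d\log d)^K$ for all $i\ne j$. Hoeffding's inequality gives $\mathbb P(\mathcal G)\to1$.

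On $\mathcal G$, for large $d$, the simulation proceeds and $\Theta\in\mathcal D(R,\alpha)$. Because $R\le d$ and $K\ge3$, the Gram matrix of the $S_j$ has norm at most $2N$. Put $F=(\hat\Theta-\Theta)/\delta$. On $\mathcal G$, the joint law of $F$ and the $S_j$ is invariant under permutations of the $S_j$. Thus
$$\mathbb E[\langle F,S_1\rangle^2;\mathcal G]\le\frac{2N}{R-1}\,\mathbb E[\|F\|_F^2;\mathcal G]\le\frac{4N^2}{\log d}.$$
Since $\hat S=S_1+F$, with probability tending to one we have $\langle\hat S,S_1\rangle=(1+o(1))N$ and $\|\hat S\|_F^2\le4RN$.

*The test succeeds.* Condition on the $S_j$, on $\mathcal Y$ and on $\hat\Theta$. The $V_\omega$ remain independent, with second moments at most $\mu$.

Under the null law they are centered. Under the planted law, Bayes' rule shows that each index is held out with conditional probability $\frac12+O(\eta)$. The conditional mean of $\langle V,\hat S\rangle$ is then
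$$\mu\eta\big\{\tfrac12\langle S_1,\hat S\rangle+O(\eta\sqrt N\|\hat S\|_F)\big\}=\big(\tfrac12+o(1)\big)N\mu\eta.$$
Under either law, the conditional variance is at most $4\mu RN$ when $\|\hat S\|_F^2\le4RN$. By Chebyshev's inequality and (7), both error probabilities are $o(1)+O\{R/(N\mu\eta^2)\}=o(1)$. This contradicts Conjecture 1.

For the Hellinger claim, truncate the estimator to $[-1,1]$, apply the first claim on $\mathcal D(R,1)$, and use (2). ∎

## 6 Conclusions

For the parameters of a binary tensor, the SNR acts through the single quantity $I_\alpha$. Requiring polynomial time replaces the effective dimension $Rd$ by $Rd^{K/2}$, and this produces a hard phase at each end of the SNR range. For the probabilities, no exponential dependence on the SNR is needed, either statistically or, at fixed rank, computationally.

Two questions remain open here. The bound of Theorem 4 is exponential in $R$, and its exponent of $d$ deteriorates when $\alpha$ is a power of $d$. We do not know whether either loss is necessary. We also do not determine the efficient rate for $K=3$ and $R>\sqrt d$.

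## Appendix: Technical Lemmas

Let $g(x)=|x|/\sqrt{1+x^2}$, applied coordinatewise to vectors. For weights $w_i\ge0$, let $\|z\|_w^2=\sum_iw_iz_i^2$. The constants in Lemmas 1–3 are absolute.

**Lemma 1.** *Fix $\theta$, and let $\phi$ be as in Section 5.1. As a function of $x=(\theta'-\theta)f'(\theta)/f(-|\theta|)$, it is nondecreasing and satisfies $g(x)/5\le|\phi|\le6g(x)$.*

*Proof.* Both terms of $\phi$ increase with $Q$ and have the sign of $x$. By symmetry, assume $\theta\le0$, so that $P\le1/2$. Log-concavity gives $Q\le Pe^x$. Convexity of $f$ on $(-\infty,0]$ gives $Q\ge P(1+x)$ for $x\le0$. Hence $|\phi|\le4|x|$ for $|x|\le1/2$. Since $|\phi|\le2$, we get $|\phi|\le4\min(|x|,1)\le6g(x)$.

For the lower bound, use $|\phi|\ge|Q-P|/(Q+P)$. If $x\le0$, this is at least $\tanh(|x|/2)$. If $x\ge0$, put $t=\theta'-\theta$. Since the density is even and unimodal,
$$Q-P\ge f(\theta)-f(\theta-t)\ge P(1-e^{-x}).$$
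Thus $|\phi|\ge(1-e^{-x})/3$. In both cases, $|\phi|\ge\min(|x|,1)/5\ge g(x)/5$. ∎

**Lemma 2.** *Let $x:\mathbb R^p\to\mathbb R^N$ be a polynomial map of degree at most $K$, and let $0<\epsilon\le1$ and $\tau>0$. Suppose that points $x^1,\dots,x^m$ of its image satisfy $\|g(x^i)\|_w\le\tau$, and $\|g(x^i)-g(x^j)\|_w\ge\epsilon\tau$ for $i\ne j$. Then $\log m\le Cp\log(eK/\epsilon)$.*

*Proof.* Assume $m\ge2$, and set $t=\lceil24\epsilon^{-2}\log m\rceil$. Form a multiset $\Lambda$ of coordinates by taking coordinate $l$ a Poisson$(tw_l/\tau^2)$ number of times, independently. By Chernoff's bounds, with probability at least $1-me^{-t/3}-\binom m2e^{-\epsilon^2t/8}>0$,
$$\sum_{l\in\Lambda}g(x_l^i)^2\le2t,\qquad\sum_{l\in\Lambda}\{g(x_l^i)-g(x_l^j)\}^2\ge\epsilon^2t/2\qquad\text{for all }i\ne j.$$
Fix such a $\Lambda$.

Let $e(z)=(1,z)/\sqrt{1+z^2}$, and define the unit vectors $\Psi_i=\bigotimes_{l\in\Lambda}e(x_l^i)$. We have
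$$|\langle e(z),e(z')\rangle|\le\langle e(|z|),e(|z'|)\rangle\le1-\tfrac12\{g(z)-g(z')\}^2.$$
Hence $|\langle\Psi_i,\Psi_j\rangle|\le e^{-\epsilon^2t/4}\le m^{-6}$ for $i\neq j$, and so $\|\sum_i\Psi_i\Psi_i^\top\|\le2$.

The coordinates of $\Psi_i$ are indexed by subsets $U\subseteq\Lambda$ and are proportional to $\prod_{l\in U}x_l^i$. Their squares form the law of a random subset whose mean size is at most $2t$. Let $\Pi$ be the projection onto the coordinates with $|U|\le4t$. Markov's inequality gives $\|\Pi\Psi_i\|^2\ge1/2$.

The vector $(\prod_{l\in U}x_l)_{|U|\le4t}$ is a polynomial of degree at most $4Kt$ in $p$ variables. The vectors $\Pi\Psi_i$ therefore span a space $\mathcal L$ of dimension at most $\binom{p+4Kt}{p}$. Consequently,
$$\frac m2\le\sum_i\|\operatorname{proj}_{\mathcal L}\Psi_i\|^2\le2\binom{p+4Kt}{p}.$$
With $u=(\log m)/p$, this gives $u\le\log4+\log(e+CK\epsilon^{-2}u)$. Hence $u\le C\log(eK/\epsilon)$. ∎

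**Lemma 3.** *Let $x$ be as in Lemma 2. Let $\phi_1,\dots,\phi_N$ be nondecreasing functions with $g/5\le|\phi_l|\le6g$. For any $w$, the vectors $(\phi_l(x_l))_l$ of $\|\cdot\|_w$-norm at most $\tau$ can be covered by $\exp\{Cp\log(eK)\log(C/\epsilon)\}$ balls of radius $\epsilon\tau$.*

*Proof.* These vectors have $\|g(x)\|_w\le5\tau$. By Lemma 2, they split into $\exp\{Cp\log(CK/\epsilon)\}$ cells on which $\|g(x)-g(x^i)\|_w\le\epsilon\tau$.

In cell $i$, truncate $\phi_l$ at $\pm6g(x_l^i)$. This moves each vector by at most $6\epsilon\tau$. The truncated class has an envelope of norm at most $30\tau$.

Comparing a truncated coordinate with a threshold is a sign condition on one polynomial of degree at most $K$. Any $m\ge p$ such polynomials have at most $(8eKm/p)^p$ sign patterns (Goldberg and Jerrum, 1995). The class therefore has VC-subgraph dimension $V\le Cp\log(eK)$.

Such a class is covered by $(C/\epsilon)^{CV}$ balls whose radius is $\epsilon$ times the norm of its envelope (van der Vaart and Wellner, 1996, Theorem 2.6.7). Multiply the two counts and rescale $\epsilon$. ∎

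**Lemma 4.** *If $X$ has side rank at most $2r$, then $\|X\|_{(r)}\le\|X\|_F$.*

*Proof.* Assume $\|X\|_F=1$. Let $\Pi_2$ and $\Pi_3$ project onto the column spaces of the two unfoldings. Take $M=\Pi_2\otimes\Pi_3$ and $U=XX^\top$. Since $XM=X$, the block matrix equals $\binom XM\binom XM^\top\succeq0$. Moreover, $\operatorname{tr}M\le4r^2$, and $M^\#=\operatorname{vec}(\Pi_2)\operatorname{vec}(\Pi_3)^\top$ has nuclear norm at most $2r$. ∎

**Lemma 5.** *Let $W$ have independent centered entries with variance at most 1 and absolute value at most $B\le\sqrt N$. Then $\|W\|_{(r)}^*\le\lambda(r,B)$ with probability at least $1-N^{-2}$.*

*Proof.* Let $W_1,\dots,W_a$ be the $n\times n$ slices of $W$. Let $V_i$ be $W_i\otimes W_i$ with the entries $W_{ijl}^2$, at positions $((j,j),(l,l))$, set to zero. For $X\in\mathcal K_r$, the Cauchy–Schwarz inequality gives $\langle W,X\rangle^2\le\operatorname{tr}U\cdot\langle W^\top W,M\rangle$. Separating the diagonal of $W^\top W$, we obtain
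$$\langle W,X\rangle^2\le4r^2\max_{j,l}\sum_iW_{ijl}^2+2r\Big\|\sum_iV_i\Big\|. \tag{8}$$

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Consider independent centered matrices $A_i$ with at most $N$ rows and columns. Suppose that $\|A_i\|\le b$, and that $\sum_i\mathbb EA_iA_i^\top$ and $\sum_i\mathbb EA_i^\top A_i$ have norm at most $v$. Then $\|\sum_iA_i\|\le C(\sqrt{v\log N}+b\log N)$ with probability at least $1-N^{-10}$.

Its scalar case bounds the maximum in (8) by $2a+CB^2\log N$. It also gives, for each $i$,
$$\|W_i\|^2\le b_0:=C(n\log N+B^2\log^2N).$$
The deleted entries form a submatrix of $W_i\otimes W_i$, so $\|V_i\|\le2\|W_i\|^2\le2N^2$.

Each nonzero entry of $V_i$ is a product of two distinct independent variables. Thus $\mathbb EV_i=0$. Row $(j,j')$ of $\mathbb EV_iV_i^\top$ can be nonzero only in columns $(j,j')$ and $(j',j)$, and its absolute sum is at most $n^2+n$. The same holds for $\mathbb EV_i^\top V_i$. We may therefore take $v=2N$.

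Apply the inequality to the centered versions of $V_i\mathbb 1\{\|W_i\|^2\le b_0\}$. Truncating and centering do not increase $v$, and the centering terms have total norm at most $2aN^{-8}\le1$. Hence $\|\sum_iV_i\|\le C(\sqrt{N\log N}+b_0\log N)$. Substitute this in (8), use $n\le\sqrt N$, and take a union bound. ∎

**Lemma 6.** *In the setting of Theorem 4, with $\alpha\le N$, each $X_s$ is within $N^{-4}$ in maximum norm of a tensor of rank at most $(k+1)^R$.*

*Proof.* We have $X_s=\psi(\Theta)$, where $\psi=f/\{f+e^s(1-f)\}$. Both links are analytic on $|\operatorname{Im}z|\le1$, where they satisfy $|f'(x+\mathrm iy)|\le C(1+|x|)f(-|x|)$.

On the rectangle $|x|\le\alpha+1$, $|y|\le c/(1+\alpha)$, it follows that $|f(x+\mathrm iy)-f(x)|\le\frac12f(-|x|)$. There the numerator of $\psi$ has modulus at most $\frac32f(x)$, and its denominator has real part at least $\frac12f(x)$. Thus $\psi$ is analytic and $|\psi|\le3$ on the rectangle.

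The rectangle contains the Bernstein ellipse of $[-\alpha,\alpha]$ with parameter $\kappa=1+c/(1+\alpha)^2$. Some polynomial of degree $k$ therefore approximates $\psi$ on $[-\alpha,\alpha]$ within $6\kappa^{-k}/(\kappa-1)\le N^{-4}$ (Trefethen, 2013, Theorem 8.2).

Apply this polynomial entrywise to a sum of $R$ rank-one tensors. The result is a combination of at most $(k+1)^R$ entrywise monomials in those tensors, each of rank at most one. ∎

**Lemma 7.** *Bernoulli laws with logits $u$ and $u'$ satisfy $H^2\le C[\varrho^2\{x(u),x(u')\}+e^{-\bar s}]$.*

*Proof.* Assume $u<u'$. Then $H\le\frac12\int_u^{u'}e^{-|v|/2}\,dv$. Truncating both logits to $[-\bar s,\bar s]$ changes $H$ by at most $2e^{-\bar s/2}$ and does not increase $\varrho$. We may thus assume that both lie in this interval.

Let $t$ be the point of $[u,u']$ nearest to zero, let $s$ be the integer nearest to $t$, and put $z=\min(u'-u,1)$. The integral gives $H\le2e^{-|t|/2}z$. The interval $[u,u']$ contains a subinterval of length $z$ within distance $3/2$ of $s$. Hence $x_s(u')-x_s(u)\ge cz$, and
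$$H^2\le Ce^{-|s|}\{x_s(u')-x_s(u)\}^2.\qquad∎$$
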